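# Contractive Two-Time-Scale Stochastic Approximation Is Not a Contraction: The Exact Worst-Case Exponent for Forgetting the Initial Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear two-time-scale stochastic approximation (SA) with Lipschitz contractive mappings has mean square error $\mathcal O(\alpha_k)$, where $\alpha_k$ and $\beta_k$ are the faster and slower stepsizes. We show that this bound cannot be strengthened to a contraction property, and we determine what holds instead. In a three-dimensional example, every linearization is stable, yet the joint dynamics are not contractive in any norm for any stepsize ratio. Under Gaussian noise, the worst-case rate at which the iterates forget their initial condition is $\beta_k\exp(-(\Lambda+o(1))\alpha_k/\beta_k)$ per step. The constant $\Lambda$ is explicit and is the same in our upper and lower bounds. When both stepsizes are $\Theta(1/k)$, forgetting can therefore take a number of steps doubly exponential in their ratio. For $\beta_k=\Theta(1/k)$, the threshold for never forgetting is $\alpha_k/\beta_k=\Lambda^{-1}\log\log k$. For $\alpha_k=\Theta(1/k^a)$ with $a<1$, the slower iterate can be exactly unbiased and still have mean square error of order $1/k^a$.

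## 1 Introduction

Two-time-scale SA solves a pair of coupled fixed-point equations from noisy evaluations, using the iteration

$$
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(f(x_k,y_k)-x_k+M_{k+1}\big),\\
y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k)-y_k+M'_{k+1}\big).
\end{aligned}\tag{1}
$$

Suppose that $f(\cdot,y)$ is a contraction with fixed point $x^*(y)$, and that $g(x^*(\cdot),\cdot)$ is also a contraction. Without assuming differentiability, Chandak [1] proved a mean square bound of $\mathcal O(1/k)$ when both stepsizes are $\Theta(1/k)$ and $\beta_k/\alpha_k$ is small. The bound is $\mathcal O(1/k^a)$ when $\alpha_k=\Theta(1/k^a)$ and $\beta_k=\Theta(1/k)$.

A single iteration with a $\mu$-contractive mapping has a much stronger property. Two runs with the same additive noise approach each other by a factor $1-(1-\mu)\beta_k$ at each step, so the initial condition is only a transient. This property underlies the theory of stationary laws and steady-state bias.

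Remark 2 of [1] asks whether (1), viewed as one iteration in the stacked variable, has this structure. It notes that this is so for linear mappings and leaves the general case undecided. We show that the structure is absent, and that its absence has an exponential cost.

### 1.1 Main Contributions

1. **No joint contraction.** We construct a piecewise linear problem whose stacked dynamics are not non-expansive in any norm, for any stepsize ratio. All of its linearizations are stable. Nevertheless, the sign of its slower error persists for a time exponential in $\alpha_k/\beta_k$ (Theorem 1).

2. **The exact exponent.** Under Gaussian noise, every problem forgets its initial condition at rate at least $\beta_ke^{-(\Lambda+\epsilon)\alpha_k/\beta_k}$ per step, once the stepsizes are small and well separated (Theorem 3). A second example shows that $\Lambda$ cannot be reduced (Theorem 2).

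3. **Permanent memory.** For the truly separated stepsizes of [1], the initial condition can affect the leading order of the error forever. The $1/k^a$ error can consist entirely of variance (Corollary 1).

### 1.2 Outline and Notation

Section 2 gives the assumptions and the two examples. Section 3 states the results, and Section 4 reduces them to a sequence of lemmas. Section 5 concludes. Complete proofs are in the appendices.

The norm $\|\cdot\|$ is Euclidean. We write $s^\pm=\max(\pm s,0)$. For $r\ge0$, we write $[v]_r=\max(-r,\min(v,r))$. This function is odd and non-decreasing in $v$, and $1$-Lipschitz in each argument.

### 1.3 Related Works

**Mean square bounds:** The results of [1] improve on [2], and [3] treats horizon-dependent constant stepsizes. Examples in [4, 5, 6] show that, without local linearity, the mean square error of the slower iterate need not be $\mathcal O(\beta_k)$. Sarkar and Aggarwal [5] obtain sharp exponents in a normal form by bounding the mean of the error from below. They then remove this bias by tracking it. Our examples exhibit a different obstruction, which is present even when the mean error is zero.

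**Dependence on the initial condition:** With constant stepsizes, geometric convergence to a unique stationary law is known for non-smooth contractive SA with one time-scale [7] and for linear two-time-scale SA [8]. For non-linear two-time-scale SA, [9] controls the transient under a coupling assumption. Under local linearity, the central limit theorem of [10] has a limit that does not depend on the initial condition. We are not aware of earlier bounds on forgetting for the Lipschitz class of [1].

**Ideas from other areas:** Contractivity of linear singularly perturbed systems is studied in [11]. Switching can destabilize such systems (see [12]), and our first example lets the noise do the switching. The role of $\beta_k/\alpha_k$ is that of the temperature in metastability [13], and our threshold is analogous to Hajek's criterion for simulated annealing [14]. The upper bound uses the averaged noise of [1], coupling by change of measure as in [15], and the Hairer–Mattingly proof of Harris' theorem [16].

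## 2 Problem Formulation

Let $x_k\in\mathbb R^{d_1}$, $y_k\in\mathbb R^{d_2}$ and $w_k=(x_k,y_k)$, with $w_0$ deterministic. The first three assumptions are those of [1].

**Assumption 1.** There is $\lambda\in[0,1)$ such that $f(\cdot,y)$ is $\lambda$-contractive for every $y$. Its fixed point is denoted by $x^*(y)$.

**Assumption 2.** The map $h(y)=g(x^*(y),y)$ is $\mu$-contractive, where $\mu\in[0,1)$.

**Assumption 3.** The maps $f$ and $g$ are $L$-Lipschitz. We let $\ell>0$ be a Lipschitz constant of $g$ in $x$ alone.

Let $y^*$ be the fixed point of $h$, and put $w^*=(x^*(y^*),y^*)$, $\lambda'=1-\lambda$ and $\mu'=1-\mu$. The map $x^*(\cdot)$ is $(L/\lambda')$-Lipschitz [1, Lemma 1]. We use the following special case of the noise model in [1].

**Assumption 4.** The variables $M_k\sim N(0,\Sigma)$ and $M'_k\sim N(0,\tau^2I)$, $k\geq1$, are all independent. Here $\Sigma$ is positive definite, $\operatorname{tr}\Sigma=\sigma^2$, and $\tau>0$.

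### 2.1 Examples

Both examples have a gain parameter $G>0$. In both, $x^*(y)\equiv0$ and $w^*=0$.

**Example 1.** Let $x=(s,m)\in\mathbb R^2$, $y\in\mathbb R$, $\Sigma=I$, $\tau=1$, and

$$f(x,y)=\big(0,\ \tfrac12[Gy]_{s^+}\big),\qquad g(x,y)=[m]_{s^-}.$$

The coordinate $m$ is a memory. It is written from $y$ when $s>0$ and read by $y$ when $s<0$. The assumptions hold with $\lambda=1/2$ and $\mu=0$.

Reading and writing never occur at the same point. Consequently, $h$ remains constant after any constant vectors are added to $f$ and $g$. Moreover, wherever the stacked field

$$F_\gamma(w)=\big(f(w)-x,\ \gamma(g(w)-y)\big)$$

is differentiable, its Jacobian has eigenvalues $-1,-1,-\gamma$.

**Example 2.** Let $x\in\mathbb R^d$, $y\in\mathbb R$, $\Sigma=(\sigma^2/d)I$, and

$$f(x,y)=\lambda x,\qquad g(x,y)=\mu y+\ell\,[Gy]_{\|x\|}.$$

For every $d$ and $G$, the assumptions hold with the given $\lambda,\mu,\ell,\sigma,\tau$.

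## 3 Main Results

Define the separation $\theta_k=\alpha_k/\beta_k$ and the slow time $t_k=\sum_{i<k}\beta_i$.

**Assumption 5.** We have $1/\beta_{k+1}=1/\beta_k+b$ for a constant $b\in[0,\mu'/2]$. The sequence $\alpha_k$ is non-increasing, and $\theta_k$ is non-decreasing.

The case $b=0$ gives constant stepsizes. The choice $\beta_k=\beta/(k+K)$ has $b=1/\beta$, so the restriction on $b$ is the condition $\beta\ge2/(1-\mu)$ of [1].

Stepsizes satisfying Assumption 5 are called **$\delta$-small** if $\alpha_0\le\delta$ and $\theta_0\ge1/\delta$. They are called **$\delta$-regular** if, in addition, $\theta_{k+1}\le(1+\delta\beta_k)\theta_k$ for all $k$. Our bounds involve

$$\Psi_n(H)=e^{-H\theta_0}+\sum_{k<n}\beta_ke^{-H\theta_k},\qquad 
\Lambda=\frac{\ell^2\sigma^2}{(1-\lambda)\,\big(2(1-\mu)-b\big)\,\tau^2}.$$

For two runs started at $w_0$ and $w_0'$, let $\Delta_n$ be the total variation distance between the laws of $w_n$ and $w_n'$.

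### 3.1 Lower Bounds

**Theorem 1.** There are absolute constants $G,H,R,c,\delta>0$ for which Example 1 has the following properties.

(a) For every $\gamma>0$ and every norm on $\mathbb R^3$, the flow of $\dot w=F_\gamma(w)$ fails to be non-expansive.

(b) Suppose the stepsizes are $\delta$-small, $x_0=0$ and $y_0\ge R\sqrt{\alpha_0}$. Then, for all $n\le\infty$,

$$\mathbb P\big(y_k\ge c\sqrt{\alpha_k}\ \text{ for all }k\le n\big)\ \ge\ 1-\Psi_n(H).\tag{2}$$

Part (a) settles the question in [1, Remark 2]: the map $-F_\gamma$ is not monotone for any inner product. That remark also considers the alternative hypothesis that $g(x,\cdot)$ is contractive for every $x$, together with a restriction on the Lipschitz constant. Our $g$ does not depend on $y$, so such a restriction is essential.

**Theorem 2.** Fix $\lambda,\mu\in[0,1)$ and $\ell,\sigma,\tau,\epsilon>0$. There are $d,G,R,c,\delta>0$ such that Example 2 satisfies (2) with $H=\Lambda-\epsilon$, whenever the stepsizes are $\delta$-regular, $x_0=0$ and $y_0\ge R\sqrt{\alpha_0}$.

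Both examples are symmetric under a change of sign of $y$ (and of $m$ in Example 1). For the runs started at $(0,y_0)$ and $(0,-y_0)$, inequality (2) therefore gives

$$\Delta_n\ge1-2\Psi_n(H).\tag{3}$$

The runs also differ at the full scale of the error. Under any coupling, including identical noise, $y_k-y_k'\ge2c\sqrt{\alpha_k}$ for all $k\le n$ with probability at least $1-2\Psi_n(H)$.

### 3.2 Matching Upper Bound

**Theorem 3.** Suppose Assumptions 1–4 hold, and let $\epsilon>0$. There is $\delta>0$, depending only on $\epsilon$ and the problem, such that for all $\delta$-regular stepsizes, all $w_0,w_0'$ and all $n$,

$$\Delta_n\le4\left(1+\frac{\|w_0-w^*\|^2+\|w_0'-w^*\|^2}{\alpha_0}\right)\exp\big(-\Psi_n(\Lambda+\epsilon)\big).$$

Thus $\Lambda$ is the exact worst-case exponent over all problems with given $\lambda,\mu,\ell,\sigma,\tau$.

### 3.3 Standard Stepsizes

In the next result, the thresholds for "small" and "large" may depend on the problem. Lower bounds on $\Delta_n$ refer to the initial conditions $(0,\pm R\sqrt{\alpha_0})$.

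**Corollary 1.** Suppose Assumptions 1–4 hold, and fix $\epsilon\in(0,\Lambda)$. In parts (b)–(d), let $\beta_k=\beta/(k+K)$ with $\beta\ge2/\mu'$ and $K$ large.

(a) Let the stepsizes be constant, with $\alpha_0$ small and $\theta_0$ large. Every problem has a unique stationary law, and
$$\Delta_n=\mathcal O\big(\exp(-n\beta_0e^{-(\Lambda+\epsilon)\theta_0})\big).$$
An instance of Example 2 has $\Delta_n\ge1/2$ for all $n\le e^{(\Lambda-\epsilon)\theta_0}/(8\beta_0)$.

(b) Let $\alpha_k=\alpha/(k+K)$ with $\alpha/\beta$ large. Every problem has $\Delta_n=\mathcal O(n^{-\kappa})$, where $\kappa=\beta e^{-(\Lambda+\epsilon)\alpha/\beta}$. An instance of Example 2 has $\Delta_n\ge1/2$ for all
$$n\le\exp\big(e^{(\Lambda-\epsilon)\alpha/\beta}/(8\beta)\big).$$

(c) Let $\alpha_k/\beta_k=\rho\log\log(k+K)$ with $\rho>0$. If $\rho<1/\Lambda$, then $\Delta_n\to0$ for every problem. If $\rho>1/\Lambda$, an instance of Example 2 has $\Delta_n\ge1/2$ for all $n$.

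(d) Let $\alpha_k=\alpha/(k+K)^a$ with $0<a<1$. Example 1 has $\Delta_n\ge1/2$ for all $n$. When it is started at $w_0=w^*$, there is $c'>0$ such that
$$\mathbb E y_k=y^*\quad\text{and}\quad\operatorname{Var}(y_k)\ge c'\alpha_k\qquad\text{for all }k\ge1.$$

**Remark 1.** Theorem 3 needs noise in the slower iteration. Take scalar iterates with $f=0$, $g=[2y]_{|x|}$, standard Gaussian $M_k$, $M_k'=0$, and any constant stepsizes $\alpha,\beta\in(0,1)$. If $y_0>0$, then
$$y_{k+1}/y_k=1-\beta+\beta\min(2,|x_k|/y_k).$$
The variables $x_0,\dots,x_{k-1}$ determine $y_k$, and given them, $x_k$ has a density bounded by $1/\alpha$. Hence, for $k\geq1$,
$$\mathbb E[1/y_{k+1}]\le\frac{\mathbb E[1/y_k]}{1+\beta}+\frac{4}{\alpha(1-\beta)}.$$
Since $\mathbb E|x_k|$ and $\mathbb Ey_k$ are also bounded, the laws are tight in $\{y>0\}$. The Krylov–Bogoliubov argument gives a stationary law there. Its mirror image is a second stationary law, whatever the stepsize ratio.

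## 4 Proof Outline

Throughout the proofs, $w^*=0$ and

$$\nu=\mu'-\frac b2,\qquad r_k=\sigma\sqrt{\frac{\alpha_k}{2\lambda'}},\qquad \Pi_{i,k}=\prod_{l=i}^{k-1}(1-\mu'\beta_l),\qquad\pi_{i,k}=\beta_i\Pi_{i+1,k}.$$

Note that $3\mu'/4\le\nu\le\mu'$. Constants $C$ do not depend on the stepsizes or on time. The symbol $o(\cdot)$ refers to $\delta\to0$, uniformly over stepsizes and time indices.

**Intuition behind the exponent:** Noise keeps $x_k$ at a distance of up to about $r_k$ from $x^*(y_k)$. This can hold $y_k$ at distance $\ell r_k/\nu$ from $y^*$, on whichever side it already lies. The slower noise produces fluctuations of variance $\tau^2\beta_k/(2\nu)$. The squared distance divided by twice this variance is $\Lambda\theta_k$.

### 4.1 Lower Bounds

We compare $y_k$ with a linear recursion whose input depends only on the faster noise. Write $M_k=\Sigma^{1/2}\xi_k$. Real variables $q_k=q_k(\xi_1,\dots,\xi_k)$ form an **$(A,\varrho,C_*)$-input** if:

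1. $\sum_k|q_k(\xi)-q_k(\tilde\xi)|^2\le\varrho^2\sum_k\|\xi_k-\tilde\xi_k\|^2$ for all sequences $\xi,\tilde\xi$;
2. $\mathbb Eq_k\ge0$ and $\mathbb E|q_k|\le C_*\sqrt{\alpha_k}$ for all $k$;
3. $\mathbb Eq_k\ge A\sqrt{\alpha_k}$ whenever $\sum_{i<k}\alpha_i\ge C_*$.

**Lemma 1.** Given $A,\varrho,C_*,\tau,\epsilon>0$ and $\mu\in[0,1)$, there are $c,\delta>0$ with the following property. For an $(A,\varrho,C_*)$-input, let
$$\hat y_{k+1}=(1-\mu'\beta_k)\hat y_k+\beta_k(q_k+M'_{k+1}),\qquad\hat y_0\ge(2A/\mu')\sqrt{\alpha_0},$$
and put $H_*=A^2/(\nu(\tau^2+\varrho^2))$. For $\delta$-regular stepsizes,
$$\mathbb P\big(\hat y_k<c\sqrt{\alpha_k}\text{ for some }k\le n\big)\le\Psi_n(H_*-\epsilon).$$
For $\delta$-small stepsizes, this probability is at most $\Psi_n(H_*/2)$.

The next lemma supplies an input for each example.

**Lemma 2.** Let $x_0=0$, and let the stepsizes be $\delta$-small with $\delta$ sufficiently small.

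(a) In Example 1, define $\hat m_0=0$ and
$$\hat m_{k+1}=(1-\alpha_k)\hat m_k+\alpha_k\big(\tfrac12\min(\sqrt{\alpha_k},s_k^+)+\xi^{(2)}_{k+1}\big),$$
where $\xi^{(2)}_{k}$ is the second coordinate of $\xi_k$. Then $q_k=[\hat m_k]_{s_k^-}$ is an $(A,6,3)$-input for an absolute constant $A>0$.

(b) In Example 2, let $0<A<\ell\sigma/\sqrt{2\lambda'}$ and $\varrho>0$. For sufficiently large $d$ and $C_*$, the sequence $q_k=\ell\min(\|x_k\|,r_k)$ is an $(A,\varrho,C_*)$-input.

### 4.2 Upper Bound

We steer each run close to $y^*$ and then merge the runs. Start from a fixed state $w_n$ at time $n$. Replace $M'_{k+1}$ by $M'_{k+1}+v_k$, where the control $v_k$ depends on the noise up to time $k$ and $\|v_k\|\le2\ell r_k$. Following [1], define

$$U_n=0,\quad U_{k+1}=(1-\beta_k)U_k+\beta_kM'_{k+1},\qquad z_k=y_k-U_k,\qquad u_k=x_k-x^*(z_k).$$

In this subsection, the stepsizes are $\delta$-regular with $\delta$ sufficiently small.

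**Lemma 3.** There is $\Gamma\ge1$ such that, for every such control and all $k\ge n$,
$$\frac{\mathbb E\big[\|u_k\|^2+\|z_k\|^2+\|w_k\|^2\big]}{\alpha_k}\le\Gamma\left(1+e^{-\mu'(t_k-t_n)/4}\frac{\|w_n\|^2}{\alpha_n}\right).$$

For $T\ge1$, let $N$ be the first index with $t_N-t_n\ge T$. To obtain the exact constant, we need time averages of $\|u_k\|$ to be essentially at most $r_k$ with high probability.

**Lemma 4.** Fix $T$ and suppose $\|w_n\|^2\le8\Gamma\alpha_n$. Uniformly over controls,
$$\mathbb E\max_{n\le j\le N}\sum_{i=j}^{N-1}\pi_{i,N}\big(\|u_i\|-r_i\big)=o(\sqrt{\alpha_N}).$$

The last two lemmas concern the original, uncontrolled iteration. For $\eta\in(0,1/2)$, put $C_\eta=2\Gamma(1+8\Gamma)/\eta$ and
$$\mathcal N=\big\{(x,y):\ \|x\|^2\le C_\eta\alpha_N,\ \ \|y\|\le\eta\sqrt{\alpha_N}\big\}.$$

**Lemma 5.** Given $\eta$, take $T$ sufficiently large and then $\delta$ sufficiently small. If $\|w_n\|^2\le8\Gamma\alpha_n$, then
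$$\mathbb P(w_N\in\mathcal N)\ge\exp\left(-\frac{\Lambda\theta_N+\log2}{1-\eta}\right).$$

**Lemma 6.** Let $N'$ be the first index with $t_{N'}-t_N\ge1$. For any two starting points in $\mathcal N$ at time $N$, the laws at time $N'$ have total variation distance at most
$$1-\tfrac12\exp\big(-C(\eta^2\theta_N+C_\eta)\big).$$
Here $C$ does not depend on $\eta$ or $T$.

## 5 Conclusion and Future Directions

Contractivity on each time-scale controls the size of the error, but it does not make the joint iteration a contraction. Increasing $\alpha_k/\beta_k$, the usual way to ensure stability, can slow forgetting exponentially. The worst-case exponent is $\Lambda$.

Both examples are non-differentiable at the solution, as [1] allows. The exact constant is proved for Gaussian noise, and it is approached by letting the dimension and gain of Example 2 grow. The best constant in a fixed dimension, the extension of Theorem 3 to other noise laws, and the critical case $\rho=1/\Lambda$ remain open.

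## Appendix A: Proofs from Section 4

Elementary facts about the stepsizes and the Gaussian inequalities that we use are collected in Appendix C.

### A.1 Proof for Lemma 1

We may assume $\epsilon<H_*$ in the first claim, since otherwise its right side is at least one.

**The mean.** Let $Y_k=\mathbb E\hat y_k/\sqrt{\alpha_k}\ge0$. For $\delta$-regular stepsizes, $\alpha_k/\alpha_{k+1}=1+(b+o(1))\beta_k$, and this ratio is at least one. Hence
$$Y_{k+1}\ge\big(1-(\nu+o(1))\beta_k\big)Y_k+\beta_k\,\mathbb Eq_k/\sqrt{\alpha_k}.$$
We have $Y_0\ge A/\nu$. The indices with $\sum_{i<k}\alpha_i<C_*$ occupy slow time at most $\delta(C_*+1)$, so on them $Y_k\geq(1-o(1))Y_0$. Afterwards, the last term is at least $A\beta_k$. It follows that $Y_k\ge A/\nu-o(1)$ for all $k$.

**One epoch.** Fix $\eta\in(0,1/4)$. Divide time into consecutive epochs $[n_j,n_{j+1}]$ of slow length between $\eta$ and $2\eta$, with $n_0=0$. Write $p=n_j$. For $k$ in this epoch, $\Pi_{p,k}\in[1/2,1]$ and
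$$\hat y_k\ge\Pi_{p,k}(\hat y_p-D),\qquad D=\max_{p\le k'\le n_{j+1}}\Big|\sum_{i=p}^{k'-1}\frac{\beta_i(q_i+M'_{i+1})}{\Pi_{p,i+1}}\Big|.$$
Thus $\hat y_p-D\ge2c\sqrt{\alpha_p}$ implies $\hat y_k\ge c\sqrt{\alpha_k}$ throughout the epoch.

Property 2 and Doob's inequality give $\mathbb ED\le C\eta\sqrt{\alpha_p}+C\sqrt{\eta\beta_p}$. Therefore
$$\mathbb E[\hat y_p-D]\ge\big(A/\nu-C\eta-o(1)\big)\sqrt{\alpha_p}.$$

By property 1, a finite sum $\sum_i\omega_i(q_i+M'_{i+1})$ is a Lipschitz function of the standardized noise, with constant $\big((\tau^2+\varrho^2)\sum_i\omega_i^2\big)^{1/2}$. For $\hat y_p$, Lemma 7(a) gives $\sum_i\pi_{i,p}^2\le(1+o(1))\beta_p/(2\nu)$. For each sum in $D$, the squared coefficients add up to at most $8\eta\beta_p$. So $\hat y_p-D$ has Lipschitz constant at most
$$\sqrt{(\tau^2+\varrho^2)\beta_p}\,\big((2\nu)^{-1/2}+3\sqrt\eta+o(1)\big).$$
Choose $c$ and $\eta$ small, and then $\delta$ small. Lemma 8(a) yields
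$$\mathbb P\big(\hat y_p-D<2c\sqrt{\alpha_p}\big)\le e^{-(H_*-\epsilon/2)\theta_p}.$$

**All epochs.** Take $\delta$ so small that $e^{-\epsilon/(2\delta)}\le\eta$. Since $\theta_k$ is non-decreasing, for $j\ge1$ we have
$$e^{-(H_*-\epsilon/2)\theta_{n_j}}\le\sum_{i=n_{j-1}}^{n_j-1}\beta_ie^{-(H_*-\epsilon)\theta_i}.$$
A union bound over the epochs with $n_j\le n$ proves the first claim.

For $\delta$-small stepsizes, we use only $\alpha_k\ge\alpha_{k+1}$ in the first step. This gives $Y_k\ge A/\mu'-o(1)$. The remaining steps are unchanged, with $H_*$ replaced by $(\nu/\mu')^2H_*\ge9H_*/16$. This proves the second claim. ∎

### A.2 Proof for Lemma 2

**(a)** By Lemma 7(c), the sequences $(s_k)$ and $(\hat m_k)$ are Lipschitz functions of $\xi$ in the sense of property 1, with constants $2$ and $4$. This gives property 1 for $(q_k)$ with $\varrho=6$.

Write $\hat m_k=\bar m_k+\tilde m_k$, where $\tilde m$ is the contribution of $\xi^{(2)}$. Then $\tilde m$ is an independent copy of $s$, and $\bar m$ is a function of $s$. Since $\alpha_{k+1}\ge(1-\delta\alpha_k)\alpha_k$, induction gives
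$$0\le\bar m_k\le\sqrt{\alpha_k},\qquad\operatorname{Var}(s_k)\le\alpha_k.$$
In particular, $\mathbb E|q_k|\le\mathbb E|s_k|\le\sqrt{\alpha_k}$. For fixed $r$, the function $v\mapsto\mathbb E\big([v+\tilde m_k]_r\big)$ vanishes at zero and has derivative $\mathbb P(|v+\tilde m_k|<r)\geq0$. Conditioning on $s$ gives $\mathbb Eq_k\ge0$, which completes property 2.

Now suppose $\sum_{i<k}\alpha_i\ge3$. Below, $c_1,c_2,c_3$ are positive absolute constants. Lemma 7(d) gives $\operatorname{Var}(\tilde m_k)\in[\alpha_k/4,\alpha_k]$. The derivative above is therefore at least $c_1$ when $0\le v\le\sqrt{\alpha_k}\le r$. Hence
$$\mathbb Eq_k\ge c_1\,\mathbb E\big[\bar m_k\mathbf 1\{s_k\le-\sqrt{\alpha_k}\}\big].$$

Let $I$ be the set of $i<k$ with $1\le\sum_{l=i}^{k-1}\alpha_l\le2$. For $i\in I$, we have $\alpha_i\le2\alpha_k$ and $\operatorname{Var}(s_i)\in[\alpha_i/4,\alpha_i]$. Moreover, $s_k=\chi s_i+\zeta$, where $\chi\in[0,1]$ and $\zeta$ is an independent centered Gaussian with variance in $[\alpha_k/4,\alpha_k]$. The event
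$$\sqrt{\alpha_i}\le s_i\le2\sqrt{\alpha_i},\qquad\zeta\le-4\sqrt{\alpha_k}$$
has probability at least $c_2$. On it, $s_k\le-\sqrt{\alpha_k}$, and the input to $\bar m$ at time $i$ is at least $\sqrt{\alpha_k}/2$.

This input enters $\bar m_k$ with weight $\alpha_i\prod_{l=i+1}^{k-1}(1-\alpha_l)$. The weights over $I$ sum to at least $c_3$, and all inputs are non-negative. Property 3 follows with $A=c_1c_2c_3/2$.

**(b)** Lemma 7(c) gives property 1 with constant $2\ell\sigma/(\lambda'\sqrt d)$, which is at most $\varrho$ for large $d$. Property 2 follows from $0\le q_k\le\ell r_k$.

The vector $x_k$ is a centered isotropic Gaussian. If $\sum_{i<k}\alpha_i\ge C_*$, Lemma 7(d) gives
$$\mathbb E\|x_k\|^2\ge(1-e^{-2\lambda'C_*})r_k^2.$$
The ratio $\|x_k\|^2/\mathbb E\|x_k\|^2$ has the law of $\chi^2_d/d$, which tends to one in probability as $d\to\infty$. This proves property 3 for large $d$ and $C_*$. ∎

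### A.3 Proof for Lemma 3

Lemma 7(a) gives $\mathbb E\|U_k\|^2\le C\beta_k$. Put $\bar z_k=(1-\beta_k)z_k+\beta_kg(w_k)$. Comparing $g(w_k)$ with $h(z_k)$, we obtain

$$z_{k+1}=\bar z_k+\beta_kv_k,\qquad\|\bar z_k\|\le(1-\mu'\beta_k)\|z_k\|+\beta_k\big(\ell\|u_k\|+L\|U_k\|\big).\tag{4}$$

In particular, $z_{k+1}$ is determined by the noise up to time $k$. So is $\bar u_k=u_{k+1}-\alpha_kM_{k+1}$. Assumption 1 gives

$$\|\bar u_k\|\le(1-\lambda'\alpha_k)\|u_k\|+\alpha_ke_k,\qquad e_k=L\|U_k\|+\frac{L\|z_{k+1}-z_k\|}{\lambda'\alpha_k}.\tag{5}$$

Let $X_k=\mathbb E\|u_k\|^2/\alpha_k$ and $Z_k=\mathbb E\|z_k\|^2/\alpha_k$. Since
$$\|z_{k+1}-z_k\|\le C\beta_k\big(\|z_k\|+\|u_k\|+\|U_k\|+r_k\big),$$
we have

$$\mathbb Ee_k^2\le C\alpha_k\big(\delta+\delta^2(X_k+Z_k)\big).\tag{6}$$

Square (4) and (5) using convexity, and use $\mathbb E\|u_{k+1}\|^2=\mathbb E\|\bar u_k\|^2+\alpha_k^2\sigma^2$. Since $\alpha_k/\alpha_{k+1}\le1+\mu'\beta_k/2$, for small $\delta$ we obtain
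$$
\begin{aligned}
Z_{k+1}&\le(1-\mu'\beta_k/2)Z_k+C\beta_k(1+X_k),\\
X_{k+1}&\le(1-\lambda'\alpha_k/2)X_k+C\alpha_k(1+\delta^2Z_k).
\end{aligned}
$$

With this $C\geq1$, set $B=8C/\mu'$ and
$$E_k=E_*\big(1+e^{-\mu'(t_k-t_n)/4}\|w_n\|^2/\alpha_n\big).$$
Take $E_*$ large and then $\delta$ small. The bounds $X_k\le E_k$ and $Z_k\le BE_k$ hold at $k=n$. If they hold at $k$, then
$$Z_{k+1}\le(1-\mu'\beta_k/4)BE_k\le BE_{k+1},\qquad X_{k+1}\le(1-\lambda'\alpha_k/4)E_k\le E_{k+1}.$$
They therefore hold for all $k\geq n$. Finally, $\|w_k\|\le\|u_k\|+(1+L/\lambda')\|z_k\|+\|U_k\|$. ∎

### A.4 Proof for Lemma 4

Constants in this proof may depend on $T$. Write $\alpha,\beta,\theta$ for the values at time $N$. On $[n,N]$, the stepsizes are comparable to these values, and there are $\mathcal O(1/\beta)$ steps.

Square (5) and use $2\lambda'\alpha_ir_i^2=\alpha_i^2\sigma^2$. This gives

$$\|u_{i+1}\|^2\le\|u_i\|^2-2\lambda'\alpha_i\big(\|u_i\|^2-r_i^2\big)+D_{i+1}+Q_i,\tag{7}$$

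where
$$
\begin{aligned}
D_{i+1}&=2\alpha_i\langle\bar u_i,M_{i+1}\rangle+\alpha_i^2(\|M_{i+1}\|^2-\sigma^2),\\
Q_i&=\alpha_i^2\|u_i\|^2+2\alpha_ie_i\|u_i\|+\alpha_i^2e_i^2.
\end{aligned}
$$
The $D_{i+1}$ are martingale differences. By Lemma 3 and (6), $\mathbb ED_{i+1}^2=\mathcal O(\alpha^3)$ and $\mathbb EQ_i=o(\alpha^2)$. Define
$$\Xi=2\max_{n\le j\le N}\Big|\sum_{i=n}^{j-1}D_{i+1}\Big|+\sum_{i=n}^{N-1}Q_i.$$
Doob's inequality gives $\mathbb E\Xi=\mathcal O(\alpha\sqrt\theta)+o(\alpha\theta)=o(\alpha\theta)$.

Fix $j\in[n,N]$. Sum (7) up to $j-1$, starting from the last $i<j$ with $\|u_i\|\le r_i$, or from $n$ if there is none. This shows that $\|u_j\|^2\le C\alpha+\Xi$. Summing (7) from $j$ to $N-1$ then gives, simultaneously for all $j$,

$$\sum_{i=j}^{N-1}\alpha_i\big(\|u_i\|^2-r_i^2\big)\le C(\alpha+\Xi).\tag{8}$$

Let $\omega_i=\pi_{i,N}/(2\alpha_ir_i)$. These weights are non-decreasing for small $\delta$, since
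$$\frac{\omega_{i+1}}{\omega_i}\ge\frac{1+\mu'\beta_{i+1}}{1+\delta\beta_i}\ge1.$$
Also, $\omega_{N-1}=\mathcal O(1/(\theta\sqrt\alpha))$. Now use $\|u_i\|-r_i\le(\|u_i\|^2-r_i^2)/(2r_i)$, summation by parts, and (8). For every $j$,
$$\sum_{i=j}^{N-1}\pi_{i,N}\big(\|u_i\|-r_i\big)\le C\omega_{N-1}(\alpha+\Xi).$$
The right side has expectation $o(\sqrt\alpha)$. ∎

### A.5 Proof for Lemma 5

Set $a_k=2\ell r_ke^{-\nu(t_N-t_k)}$. Choose $v_k$ opposite to $\bar z_k$, with length $\min(a_k,\|\bar z_k\|/\beta_k)$. Then $\|z_{k+1}\|=(\|\bar z_k\|-\beta_ka_k)^+$.

Unroll (4) from the last time at which $z$ vanishes, or from $n$ if there is none. We obtain
$$\|z_N\|\le\Pi_{n,N}\|z_n\|+\max_{n\le j\le N}\sum_{i=j}^{N-1}\pi_{i,N}\big(\ell\|u_i\|+L\|U_i\|-a_i\big).$$

The terms containing $U_i$ contribute $o(\sqrt{\alpha_N})$ in expectation. By Lemma 4, we may replace $\|u_i\|$ by $r_i$ at the same cost. With $S=t_N-t_j$, Lemma 7(b) shows that the remaining sum is
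$$\sum_{i=j}^{N-1}\pi_{i,N}(\ell r_i-a_i)=\ell r_N\left(\int_0^Se^{-\nu t}(1-2e^{-\nu t})\,dt+o(1)\right).$$
The integral equals $(e^{-2\nu S}-e^{-\nu S})/\nu$, which is non-positive for every $S\geq0$. Applying Lemma 7(b) also to the initial term, the controlled run satisfies
$$\mathbb E\|y_N\|\le\big(\sqrt{8\Gamma}\,e^{-\nu T}+o(1)\big)\sqrt{\alpha_N}\le\tfrac12\eta^2\sqrt{\alpha_N}.$$
Lemma 3 gives $\mathbb E\|x_N\|^2\le\Gamma(1+8\Gamma)\alpha_N$. By Markov's inequality, the controlled run ends in $\mathcal N$ with probability at least $1-\eta$.

By Lemma 8(b), the relative entropy of the controlled noise with respect to the original noise is at most
$$\sum_{k=n}^{N-1}\frac{a_k^2}{2\tau^2}\le\frac{\ell^2\sigma^2\theta_N}{\lambda'\tau^2}\sum_{k=n}^{N-1}\beta_ke^{-2\nu(t_N-t_k)}\le\frac{\ell^2\sigma^2\theta_N}{2\nu\lambda'\tau^2}=\Lambda\theta_N.$$
The first inequality of Lemma 8(c) completes the proof. ∎

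### A.6 Proof for Lemma 6

Let the starting points be $w=(x,y)$ and $w'=(x',y')$. Define the deterministic path $D_k=(D_k^x,D_k^y)$ by
$$D_k^x=\Big(1-\sum_{i=N}^{k-1}\alpha_i\Big)^+(x'-x),\qquad D_k^y=\big(1-(t_k-t_N)\big)^+(y'-y).$$
It equals $w'-w$ at time $N$ and vanishes at time $N'$.

Let $w_k$ be the run from $w$. Then $w_k+D_k$ solves (1) from $w'$, with the noise at step $k$ shifted by
$$\Big(\frac{D^x_{k+1}-D^x_k}{\alpha_k},\ \frac{D^y_{k+1}-D^y_k}{\beta_k}\Big)+D_k-(f,g)(w_k+D_k)+(f,g)(w_k).$$
This shift is determined by the past. Its norm is at most $C\|y'-y\|+C\|x'-x\|\mathbf 1\{D_k^x\ne0\}$.

There are $\mathcal O(1/\beta_N)$ steps in all, and $D^x_k\ne0$ for $\mathcal O(1/\alpha_N)$ of them. The noise covariance is invertible, so Lemma 8(b) bounds the relative entropy by
$$C\left(\frac{\|y'-y\|^2}{\beta_N}+\frac{\|x'-x\|^2}{\alpha_N}\right)\le 4C(\eta^2\theta_N+C_\eta).$$
The shifted run from $w'$ ends at $w_{N'}$. The second inequality of Lemma 8(c) therefore proves the claim. ∎

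## Appendix B: Proofs for the Main Results

### B.1 Proof for Theorem 1

Apply Lemma 1 to the input of Lemma 2(a), and let $c$ be the resulting constant. Set $G=\max(9,1/c)$, $R=2A$ and $H=A^2/74$. Then $H\le H_*/2$.

**(a)** The field $F_\gamma$ is linear on each of the open sets $\{s>G|y|\}$ and $\{s<-|m|\}$. Its matrices there preserve the $(m,y)$-plane, on which they act as
$$J_1=\begin{pmatrix}-1&G/2\\0&-\gamma\end{pmatrix},\qquad J_2=\begin{pmatrix}-1&0\\\gamma&-\gamma\end{pmatrix}.$$
Suppose the flow is non-expansive in some norm. Comparing nearby trajectories in these sets shows that $e^{tJ_1}$ and $e^{tJ_2}$ are non-expansive for small $t\geq0$. By the Lie product formula, $e^{t(J_1+J_2)/2}$ is non-expansive for all $t\ge0$.

However, $(J_1+J_2)/2$ has determinant $\gamma(1-G/8)<0$, so it has a positive eigenvalue. This is a contradiction.

**(b)** Take $\hat y_0=y_0$, and consider the event that $\hat y_k\ge c\sqrt{\alpha_k}$ for all $k\le n$. On this event, we claim that $m_k\ge\hat m_k$ and $y_k\ge\hat y_k$ for $k\le n$.

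Both hold at $k=0$. If they hold at $k$, then $Gy_k\ge\sqrt{\alpha_k}$. Hence
$$[Gy_k]_{s_k^+}\ge\min(\sqrt{\alpha_k},s_k^+),\qquad[m_k]_{s_k^-}\ge q_k,$$
so both hold at $k+1$. Lemma 1 now gives (2). ∎

### B.2 Proof for Theorem 2

As $A\uparrow\ell\sigma/\sqrt{2\lambda'}$ and $\varrho\downarrow0$, we have $H_*\to\Lambda$, uniformly in $b$. Choose $A$ and $\varrho$ with $H_*\ge\Lambda-\epsilon/2$, and take $d$ from Lemma 2(b). Apply Lemma 1 with $\epsilon/2$, and set
$$R=2A/\mu',\qquad G=\sigma/(c\sqrt{2\lambda'}).$$
The input $q_k$ does not depend on $G$, so this choice is not circular.

Take $\hat y_0=y_0$. If $y_k\ge\hat y_k\ge c\sqrt{\alpha_k}$, then $Gy_k\ge r_k$. Thus $\ell[Gy_k]_{\|x_k\|}\ge q_k$, and $y_{k+1}\ge\hat y_{k+1}$. Induction and Lemma 1 prove the theorem. ∎

### B.3 Proof for Theorem 3

Choose $\eta$ such that $\Lambda/(1-\eta)+C\eta^2\le\Lambda+\epsilon/4$ for all admissible $b$, with $C$ from Lemma 6. Choose $T$ large enough for Lemma 5 and such that $\Gamma e^{-\mu'T/4}\le1/4$.

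Let $n_0=0$, and let $n_{j+1}$ be the index $N'$ obtained by starting from $n=n_j$. Each epoch has slow length at most $T+3$. Define
$$p_j=e^{-(\Lambda+\epsilon/2)\theta_{n_j}},\qquad S_j=\frac{\|w_{n_j}\|^2+\|w'_{n_j}\|^2}{\alpha_{n_j}}.$$
Couple the two runs by a maximal coupling of their transitions over each epoch, and keep them together once they meet. Write $\mathbb E_j$ for expectation given both states at time $n_j$. Lemma 3 gives
$$\mathbb E_jS_{j+1}\le S_j/4+2\Gamma.$$

Suppose $S_j\le8\Gamma$. By Lemma 5, each run's law at time $N$ has a component supported on $\mathcal N$ of mass $\exp(-(\Lambda\theta_N+\log2)/(1-\eta))$. Apply Lemma 6 to these components, using convexity of total variation. Since $\theta_N\le e^{\delta(T+1)}\theta_{n_j}$, the runs meet at time $n_{j+1}$ with probability at least $p_j$, provided $\delta$ is small.

Now define
$$W_j=\mathbf 1\{w_{n_j}\ne w'_{n_j}\}(1+V_j),\qquad V_j=\frac{p_jS_j}{4\Gamma}.$$
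Note that $p_{j+1}\le p_j\le1$. If the runs have not met and $S_j\le8\Gamma$, then
$$\mathbb E_jW_{j+1}\le1-p_j+\frac{p_j}2+\frac{V_j}4\le(1-p_j/2)W_j.$$
If they have not met and $S_j>8\Gamma$, then $V_j\ge2p_j$ and $\mathbb E_jS_{j+1}\le S_j/2$. Hence
$$\mathbb E_jW_{j+1}\le1+V_j/2\le(1-p_j/3)W_j.$$

Total variation distance is non-increasing in time. Therefore, for $n_J\le n<n_{J+1}$,
$$\Delta_n\le\mathbb EW_J\le(1+S_0)\exp\Big(\frac13-\sum_{j\le J}\frac{p_j}3\Big).$$
Take $\delta$ so small that $e^{\epsilon/(2\delta)}\ge3(T+3)$. Then
$$\frac{p_j}3\ge\sum_{k=n_j}^{n_{j+1}-1}\beta_ke^{-(\Lambda+\epsilon)\theta_k},$$
and so $\sum_{j\le J}p_j/3\ge\Psi_n(\Lambda+\epsilon)-1$. The theorem follows because $e^{4/3}<4$. ∎

### B.4 Proof for Corollary 1

For any given $\delta$, the stated conditions make the stepsizes $\delta$-regular in (a)–(c) and $\delta$-small in (d).

**(a), (b)** The separation is constant, so $\Psi_n(H)=(1+t_n)e^{-H\theta_0}$. In (a), $t_n=n\beta_0$. In (b), $0\le t_n-\beta\log(1+n/K)\le\beta_0$. The bounds follow from Theorems 2 and 3 and inequality (3).

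In (a), the chain is Feller and has bounded second moments by Lemma 3, so a stationary law exists. It is unique because $\Delta_n\to0$ for every pair of starting points.

**(c)** Here
$$\Psi_\infty(H)=(\log K)^{-\rho H}+\sum_{k\ge0}\frac{\beta}{(k+K)(\log(k+K))^{\rho H}}.$$
This is infinite when $\rho H\le1$. When $\rho H>1$, it tends to zero as $K\to\infty$. Apply Theorem 3 or Theorem 2 with a sufficiently small $\epsilon$.

**(d)** Since $\theta_k$ grows polynomially, $\Psi_\infty(H)\to0$ as $K\to\infty$. Theorem 1 and (3) give the first claim.

For $w_0=0$, symmetry gives $\mathbb Ey_k=0$. When $x_0=0$, changing $y_0$ has the same effect on $(w_k)_{k\ge1}$ as adding a constant to $M_1'$. Such a shift preserves null sets. By (2), the event that $y_k\ge c\sqrt{\alpha_k}$ for all $k\ge1$ therefore has positive probability also when $y_0=0$. This proves the variance bound. ∎

## Appendix C: Auxiliary Lemmas

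**Lemma 7.** Let the stepsizes be $\delta$-small, with $\delta$ sufficiently small.

(a) Let $\kappa\in[\mu',1]$, $V_n=0$ and $V_{k+1}=(1-\kappa\beta_k)^2V_k+\beta_k^2$. Then $V_k\le(1+o(1))\beta_k/(2\kappa-b)$.

(b) Fix $T$. For $\delta$-regular stepsizes and $0\le t_k-t_i\le T+1$,
$$\Pi_{i,k}\sqrt{\alpha_i/\alpha_k}=(1+o(1))e^{-\nu(t_k-t_i)}.$$

(c) Fix $\kappa\in(0,1]$. If $\phi_0=0$ and $\phi_{k+1}=(1-\kappa\alpha_k)\phi_k+\alpha_k\psi_k$, then $\sum_k\|\phi_k\|^2\le(2/\kappa)^2\sum_k\|\psi_k\|^2$.

(d) Fix $\kappa\in(0,1]$. If $V_i\ge0$ and $V_{l+1}=(1-\kappa\alpha_l)^2V_l+\alpha_l^2$, then for $k\geq i$,
$$V_k\ge\frac{\alpha_k}{2\kappa}\Big(1-e^{-2\kappa\sum_{l=i}^{k-1}\alpha_l}\Big).$$

*Proof.* (a) Since $\beta_k/\beta_{k+1}=1+b\beta_k$,
$$\frac{V_{k+1}}{\beta_{k+1}}=\big(1-(2\kappa-b+o(1))\beta_k\big)\frac{V_k}{\beta_k}+(1+o(1))\beta_k.$$
The claim follows by induction.

(b) Each factor $(1-\mu'\beta_l)\sqrt{\alpha_l/\alpha_{l+1}}$ has logarithm $-(\nu+o(1))\beta_l$. Sum over $l$.

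(c) Convexity gives $\|\phi_{k+1}\|^2\le(1-\kappa\alpha_k)\|\phi_k\|^2+\alpha_k\|\psi_k\|^2/\kappa$. Divide by $\alpha_k$ and sum. Since $1/\alpha_{k+1}-1/\alpha_k\le\delta\le\kappa/2$, we get $(\kappa/2)\sum_k\|\phi_k\|^2\le\sum_k\|\psi_k\|^2/\kappa$.

(d) For $i\le l<k$, we have $V_{l+1}\ge(1-2\kappa\alpha_l)V_l+\alpha_l\alpha_k$. Iterate this inequality. ∎

**Lemma 8 (standard facts).**

(a) If $\Phi$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(\Phi\le\mathbb E\Phi-t)\le e^{-t^2/(2\kappa^2)}$ for $t\ge0$.

(b) Let $\zeta_1,\dots,\zeta_n$ be independent $N(0,S)$ vectors with $S$ invertible, and let $v_k$ be a bounded function of $\zeta_1,\dots,\zeta_k$. The law $Q$ of $(\zeta_{k+1}+v_k)_{k<n}$ and the law $P$ of $(\zeta_{k+1})_{k<n}$ satisfy
$$\mathrm{KL}(Q\|P)=\tfrac12\sum_{k<n}\mathbb E\big[v_k^{\top}S^{-1}v_k\big].$$

(c) For probability measures $P,Q$ and an event $E$,
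$$Q(E)\log\frac1{P(E)}\le\mathrm{KL}(Q\|P)+\log2,\qquad 1-d_{\mathrm{TV}}(P,Q)\ge\tfrac12e^{-\mathrm{KL}(Q\|P)}.$$

Part (a) is Gaussian concentration [17, Theorem 5.6]. Part (b) is the chain rule for relative entropy. In (c), the first inequality follows from data processing applied to $\mathbf 1_E$. The second is the Bretagnolle–Huber inequality [18, Lemma 2.6].
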